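# Characterizing Effective Subspaces with Finitely Many Random Functions of the Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel dimensionality reduction rests on a theorem of Fukumizu, Bach and Jordan. A projection of $X$ retains all information about $Y$ exactly when it preserves a conditional covariance operator on a probability-determining space of functions of $Y$. We show that this space can be replaced by the span of a few random functions. If $X$ has a density and there is an effective subspace of dimension $r\ge1$, then with probability one $r$ Gaussian random functions characterize conditional independence for all subspaces simultaneously. A single function is enough unless the conditional law is locally affine in some direction along which it varies. No smoothness or support condition is needed, and the count is sharp. The density cannot be dispensed with: for one continuous and one binary explanatory variable, there is a distribution for which every finite family fails. For arbitrary $X$ and an $\alpha$-Hölder conditional law, the threshold is $r/\alpha$.

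## 1. Introduction

In supervised dimensionality reduction one looks for a subspace $S\subset\mathbb R^m$ such that a response $Y$ depends on an explanatory variable $X$ only through the orthogonal projection $\Pi_SX$. This is a requirement on a whole conditional distribution, whereas regression methods usually deliver conditional means. The usual remedy is to examine the conditional mean of $g(Y)$ for many test functions $g$. In this paper we ask how many are needed.

Fukumizu, Bach and Jordan (2003, Theorem 7) use all the functions of a reproducing kernel Hilbert space $\mathcal H$. They compare two conditional covariance operators on $\mathcal H$ and prove that

$$\Sigma_{YY|\Pi_SX}=\Sigma_{YY|X}\quad\Longleftrightarrow\quad Y\perp\!\!\!\perp X\mid \Pi_SX. \tag{1}$$

Their theorem has two main hypotheses. Certain conditional expectations must belong to the kernel spaces used for the explanatory variables, and $\mathcal H$ must be *probability-determining*, which means that the expectations of its elements determine a probability measure. Fukumizu, Bach and Jordan (2009, Theorem 4) removed the first hypothesis for Gaussian and other characteristic kernels. They retained the second, which forces $\mathcal H$ to be infinite-dimensional whenever the response space is infinite.

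The closest work on finite families concerns ensemble methods. These recover the central subspace, that is, the smallest effective subspace, from the central mean subspaces (Cook and Li, 2002) of transformed responses. Assuming that these subspaces exist, Yin and Li (2011, Theorem 2.2) show that functions sampled from a characterizing family recover the central subspace after an almost surely finite number of draws. That number is random and is given no deterministic bound. Fertl and Bura (2022) show that a suitable finite subfamily exists, without identifying it. In the general theory of Tang and Li (2024), the ensemble grows with the sample size.

Random test functions are also familiar from hypothesis testing (Bierens, 1990, Chwialkowski et al., 2015, Scetbon et al., 2022). There the hypothesis is fixed before the functions are drawn. Dimensionality reduction searches a continuum of subspaces after they are drawn, and the search can find a wrong subspace that happens to suit them.

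We show that the operators in Eq. (1) need only be compared on a random space of dimension at most $r$, provided that $X$ has a density and an $r$-dimensional effective subspace exists. More precisely, $\max(1,a)$ functions suffice, where $a\le r$ measures the directions in which the conditional law varies affinely. In many models $a=0$, and the operator identity reduces to one scalar equation. The conditional law need only be measurable, and a central subspace need not exist. We also prove lower bounds that apply to every choice of functions, including choices made with knowledge of the distribution.

Section 2 sets up the problem, and Section 3 presents the characterization. Section 4 gives examples, Section 5 treats explanatory variables without a density, and Section 6 concludes. Formal statements and complete proofs are in the Appendix.

## 2. Effective subspaces and conditional covariance

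Let $X$ take values in $\mathbb R^m$ and $Y$ in a standard Borel space. A subspace $S$ is *effective* if $Y\perp\!\!\!\perp X\mid\Pi_SX$. We fix a separable, probability-determining reproducing kernel Hilbert space $(\mathcal H,k)$ on the response space, with $k$ bounded and measurable. The Gaussian kernel on $\mathbb R^\ell$ is an example. This space is the supply from which test functions are drawn.

Fix a regular conditional distribution $P_{Y|X}$ and put

$$F(x)=\int k(\cdot,y)\,P_{Y|X}(dy\mid x),\qquad f_g(x)=\int g(y)\,P_{Y|X}(dy\mid x). \tag{2}$$

The map $F:\mathbb R^m\to\mathcal H$ is bounded and Borel, and $f_g=\langle g,F\rangle$ for $g\in\mathcal H$.

Let $Z$ be a Borel function of $X$ with values in a Euclidean space. With a Gaussian kernel for $Z$, the conditional covariance operator satisfies $\langle g,\Sigma_{YY|Z}g\rangle=E[\operatorname{Var}(g(Y)\mid Z)]$ for all $g\in\mathcal H$ (Fukumizu et al., 2009, Propositions 3 and 5). This identity may be taken as the definition of the operator. By the law of total variance,

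$$D_g(Z):=\langle g,(\Sigma_{YY|Z}-\Sigma_{YY|X})g\rangle=E\Big[\big(f_g(X)-E[f_g(X)\mid Z]\big)^2\Big]. \tag{3}$$

The last expression defines $D_g(Z)$ for every $g\in L^2(P_Y)$. We write $D_g(S)$ for $D_g(\Pi_SX)$.

We call a tuple $(g_1,\dots,g_q)$ *exhaustive* if, for every subspace $S\subset\mathbb R^m$,

$$D_{g_1}(S)=\dots=D_{g_q}(S)=0\quad\Longleftrightarrow\quad Y\perp\!\!\!\perp X\mid\Pi_SX. \tag{4}$$

Equivalently, Eq. (1) holds for every $S$ when $k$ is replaced by the finite-rank kernel $\sum_{j\le q}g_j(y)g_j(y')$. Such a kernel is never probability-determining on a space with more than $q+1$ points.

## 3. Random test functions for dimensionality reduction

In this section $X$ has a Lebesgue density $p$. Test functions are drawn independently from a centered Gaussian measure $\gamma$ on $\mathcal H$ with injective covariance operator $\Gamma$. For example, one may take $g=\sum_n2^{-n}\xi_n\chi_n$, where $(\chi_n)$ is an orthonormal basis and the $\xi_n$ are independent standard normal variables. The measure $\gamma$ does not depend on the law of $(X,Y)$, and it satisfies

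$$\gamma\{g:\langle g,w\rangle=0\}=0\qquad\text{for every }w\in\mathcal H\setminus\{0\}. \tag{5}$$

### 3.1 Constant and affine directions

Since $F$ need not be differentiable, we work with differences. For a Borel map $\phi$ from $\mathbb R^m$ to a separable Hilbert space, let $\Delta_w\phi(x)=\phi(x+w)-\phi(x)$, and define

$$\begin{aligned}
N(\phi)&=\{v\in\mathbb R^m: P(\Delta_{hv}\phi(X)\ne0)\to0\text{ as }h\to0\},\\
A(\phi)&=\{v\in\mathbb R^m: P(\Delta_{hv}^2\phi(X)\ne0)\to0\text{ as }h\to0\}.
\end{aligned} \tag{6}$$

We regard these as the directions in which $\phi$ is locally constant and locally affine, respectively. If $\{p>0\}$ is an open set on which $\phi$ is twice continuously differentiable, they are the directions for which $\partial_v\phi$, respectively $\partial_v^2\phi$, vanishes on that whole set.

The set $N(\phi)$ is always a linear subspace (Lemma 2). We put

$$T=N(F)^\perp,\qquad V=\operatorname{span}\big(A(F)\cap T\big),\qquad a=\dim V. \tag{7}$$

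Every effective subspace contains $T$, so $a\le r$ whenever an effective subspace of dimension $r$ exists. The subspace $T$ need not be effective itself. For instance, $T=\{0\}$ if the conditional law depends only on the sign of $X_1$.

### 3.2 Test functions and conditional independence

Our main result, Theorem 6 of the Appendix, states that

$$q\ge\max(1,a)\quad\Longrightarrow\quad(g_1,\dots,g_q)\text{ is exhaustive with probability one.} \tag{8}$$

A single null set serves for all subspaces of all dimensions. If no bound on $a$ is available, $q$ functions still give Eq. (4) for all subspaces of dimension less than $q$.

The proof has three steps. First, we rotate a pair of Gaussian test functions to show that the first function can overlook only affine directions. Second, each function removes at least one dimension from the overlooked part of $V$. Any subspace that passes $\max(1,a)$ tests therefore contains $T$. Third, we reconstruct the entire conditional law from $\Pi_TX$ and $f_{g_1}(X)$. This last step replaces the usual assumption that a central subspace exists.

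### 3.3 Scalar contrast functions

Let $C(S)$ be the $q\times q$ matrix with entries $\langle g_i,\Sigma_{YY|\Pi_SX}g_j\rangle$. The difference $C(S)-C(\mathbb R^m)$ is positive semidefinite, with diagonal entries $D_{g_j}(S)$. Hence, for an exhaustive tuple and any $\varepsilon>0$, both

$$\operatorname{Tr}C(S)\qquad\text{and}\qquad\det\big(C(S)+\varepsilon I_q\big) \tag{9}$$

are minimized exactly at the effective subspaces. When $a=0$, this is the least squares problem for the single bounded response $g_1(Y)$.

More can be said if $p$ is concentrated on an open convex set and is locally bounded away from zero there. A central subspace $S_0$ then exists, and Proposition 8 gives, for some $c>0$ and all $S$,

$$\sum_{j=1}^qD_{g_j}(S)\ \ge\ c\,\|(I-\Pi_S)\Pi_{S_0}\|^2. \tag{10}$$

In this setting random choice is also optimal for each individual distribution. If any $q$ bounded functions are exhaustive, then almost every Gaussian $q$-tuple is exhaustive.

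## 4. Examples

### 4.1 Models that need one function

By Corollary 7, one function suffices whenever the conditional laws lie in a family in which no member is the equal mixture of two distinct members. This covers the following models, with arbitrary measurable parameter functions.

* **Heteroscedastic Gaussian regression,** $Y\mid X\sim \mathcal N(\mu(X),\Lambda(X))$ with $\Lambda(X)$ nonsingular. Distinct Gaussian laws are linearly independent (Yakowitz and Spragins, 1968).
* **Poisson regression.** The generating functions $s\mapsto e^{\lambda(s-1)}$ are linearly independent.
* **Additive noise,** $Y=\mu(X)+\zeta$ in $\mathbb R^\ell$, with $\zeta$ independent of $X$ and of arbitrary law. A midpoint relation among three translates gives $2e^{i\omega^Tb_1}=e^{i\omega^Tb_0}+e^{i\omega^Tb_2}$ for $\omega$ near zero, which forces $b_0=b_2$.

The conclusion holds regardless of the dimensions of $Y$ and of the effective subspace.

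### 4.2 Models that need $r$ functions

Let $X$ be uniform on $(0,1)^m$, and let $Y\in\{0,\dots,r\}$ satisfy $P(Y=i\mid X)=X_i/r$ for $1\le i\le r$. Every $f_g$ is affine, so it reveals at most one direction. Fewer than $r$ functions therefore cannot be exhaustive, although a single random function almost surely rejects any given non-effective subspace. Proposition 9 extends this example to show that Eq. (8) is sharp for all $1\le a\le r<m$.

## 5. Extension to explanatory variables without a density

The equivalence in Eq. (1) does not require $X$ to have a density, but its finite version does. Theorem 12 constructs a distribution with one continuous and one binary explanatory variable, in which the conditional law is a continuous function of the first variable. For every finite family of test functions, some non-effective line passes all the tests.

Smoothness restores a finite bound. Suppose that $F(X)=\Phi(B^TX)$, where $B$ is an $m\times r$ matrix and $\Phi:\mathbb R^r\to\mathcal H$ is Hölder continuous with exponent $\alpha\in(0,1]$. Theorem 10 shows that $q>r/\alpha$ Gaussian functions suffice for any law of $X$, even for nonlinear reductions. Its proof adapts the probabilistic embedding theorem of Barański, Gutman and Śpiewak (2020) to a Hilbert space. Theorem 12 shows that $q<r/\alpha$ functions may fail however they are chosen, already among linear projections of rank $r$. Table 1 collects the results.

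| Explanatory variable | Conditional law | Functions needed in the worst case |
|---|---|---|
| has a density | measurable, with given $a$ | $\max(1,a)$ |
| has a density | measurable | $r$ |
| arbitrary | $\alpha$-Hölder, $r/\alpha\notin\mathbb Z$ | $\lfloor r/\alpha\rfloor+1$ |
| arbitrary | continuous | no finite number |

Table 1: Size of an exhaustive family when an effective subspace of dimension $r\ge 1$ exists.

## 6. Conclusion

When $X$ has a density, the covariance characterization of effective subspaces holds for a random response kernel of rank $r$, and often for one of rank one. Affine variation of the conditional law is the only possible obstruction to using one function. Without a density, the required rank depends on smoothness and can be infinite.

Like the theorem they strengthen, these are statements about populations. The constant in Eq. (10) depends on the test functions, and using more of them than the minimum may improve finite-sample accuracy. We have not quantified this effect. We also leave open the borderline case of Section 5: when $r/\alpha$ is an integer, our results show only that the required number is $r/\alpha$ or $r/\alpha+1$.

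## Appendix A. Random test functions and conditional independence

Throughout, "a function of $Z$" means almost surely equal to a Borel function of $Z$. We use two standard facts (Kechris, 1995, Theorem 21.10 and Corollary 15.2).

* Analytic sets, in particular projections of Borel subsets of products of Polish spaces, are universally measurable. Fubini's theorem for completed measures therefore applies to them.
* An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse.

In Sections A.1–A.3, $X$ has a density $p$, except in Lemma 1, which needs no such assumption.

### A.1 Conditional means and difference operators

**Lemma 1** *Let $Z$ be a Borel function of $X$. Then $D_g(Z)=0$ if and only if $f_g(X)$ is a function of $Z$. Moreover, $Y\perp\!\!\!\perp X\mid Z$ if and only if $F(X)$ is a function of $Z$. In that case $D_g(Z)=0$ for all $g\in L^2(P_Y)$.*

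**Proof** The first assertion follows from Eq. (3). Conditional independence means that $P_{Y|X}=P_{Y|Z}$ almost surely, which gives the last assertion. The kernel means of these two laws are $F(X)$ and $E[F(X)\mid Z]$. Since $\mathcal H$ is probability-determining, the laws agree exactly when their kernel means do. ■

For a family $(\phi_h)_{h\in\mathbb R}$ of Borel maps, write $\phi_h\approx0$ if $P(\phi_h(X)\neq0)\to0$ as $h\to0$. This property is preserved by finite linear combinations. By continuity of translation in $L^1$,

$$\sup_{E\text{ Borel}}|P(X+w\in E)-P(X\in E)|\le\|p(\cdot-w)-p\|_{L^1}\to0\qquad(w\to0). \tag{11}$$

Consequently, for each fixed $w$,

$$\phi_h\approx0\quad\Longrightarrow\quad\phi_h(\cdot+hw)\approx0\ \text{ and }\ \Delta_{hw}\phi_h\approx0. \tag{12}$$

**Lemma 2** *The set $N(\phi)$ is a linear subspace. If $\phi(X)$ is a function of $\Pi_SX$, then $S^\perp\subset N(\phi)$.*

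**Proof** Closure under scalar multiplication is immediate. Closure under addition follows from Eq. (12) and the identity
$$\Delta_{h(v+w)}\phi=\Delta_{hv}\phi+(\Delta_{hw}\phi)(\cdot+hv).$$
Suppose that $\phi=b\circ\Pi_S$ on a Borel set $E$ with $P(X\in E)=1$, and let $v\in S^\perp$. Then $\Delta_{hv}\phi(X)=0$ whenever $X$ and $X+hv$ both lie in $E$. By Eq. (11), this event has probability tending to one. ■

**Lemma 3** *The sets $\{(g,v):v\in N(f_g)\}$ and $\{(g,v):v\in A(f_g)\}$ are Borel in $\mathcal H\times\mathbb R^m$. For each fixed $v\notin N(F)$, we have $v\notin N(f_g)$ for $\gamma$-almost every $g$. The same holds with $A$ in place of $N$.*

**Proof** For $i=1,2$, let $\rho_i(g,w)=P(\Delta_w^if_g(X)\ne0)$. This function is jointly Borel by Fubini's theorem. Since $f_g$ is bounded and $X$ has a density, $w\mapsto f_g(X+w)$ is continuous in $L^1(P)$. Hence $\rho_i(g,\cdot)$ is lower semicontinuous. The supremum of $\rho_i(g,hv)$ over $0<|h|<1/n$ can thus be taken over rational $h$, which proves the first assertion.

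For fixed $w$, Eq. (5) and Fubini's theorem give
$$\rho_i(g,w)=P(\Delta_w^iF(X)\ne0)\qquad\text{for $\gamma$-almost every }g.$$
Apply this to the countably many vectors $w=h_nv$, where $h_n\to0$ is chosen so that the right-hand side stays bounded away from zero. ■

### A.2 Gaussian test functions and effective subspaces

In Lemma 3 the direction is fixed in advance. The next lemma controls directions that depend on $g$. Eliminating functions by successive differences is a classical device for functional equations (see Kagan, Linnik and Rao, 1973). Here we combine it with Gaussian rotation invariance.

**Lemma 4** *For $\gamma$-almost every $g$, we have $N(f_g)\subset A(F)$.*

**Proof** Fix $g,g'\in\mathcal H$. For $\theta\in[0,\pi)$, put
$$g_\theta=g\cos\theta+g'\sin\theta,\qquad g'_\theta=-g\sin\theta+g'\cos\theta,\qquad N_\theta=N(f_{g_\theta}).$$
Call $\theta$ exceptional if $N_\theta$ is not contained in the span of $\bigcup_{\theta'\ne\theta}N_{\theta'}$. For each exceptional angle, choose a vector of $N_\theta$ outside that span. None of the chosen vectors is a linear combination of the others, so there are at most $m$ exceptional angles.

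Let $\theta$ be non-exceptional and let $v\in N_\theta$. Write $v=v_1+\dots+v_n$, with $v_i\in N_{\theta_i}$ and $\theta_i\neq\theta$. Difference operators commute, so Eq. (12) gives
$$\Delta_{hv}\Delta_{hv_i}f_{g_\theta}\approx0,\qquad\Delta_{hv}\Delta_{hv_i}f_{g_{\theta_i}}\approx0.$$
Since $\sin(\theta-\theta_i)\ne0$, the element $g'_\theta$ is a linear combination of $g_\theta$ and $g_{\theta_i}$. Thus $\Delta_{hv}\Delta_{hv_i}f_{g'_\theta}\approx0$ for every $i$. Telescoping and using Eq. (12) again, we obtain
$$\Delta_{hv}^2f_{g'_\theta}=\sum_{i=1}^n\big(\Delta_{hv}\Delta_{hv_i}f_{g'_\theta}\big)\big(\cdot+h(v_1+\dots+v_{i-1})\big)\approx0.$$
Therefore $N(f_{g_\theta})\subset A(f_{g'_\theta})$ for all but at most $m$ angles.

The set $\mathcal E=\{(g,g'):N(f_g)\not\subset A(f_{g'})\}$ is analytic by Lemma 3. For each $\theta$, the map $(g,g')\mapsto(g_\theta,g'_\theta)$ preserves $\gamma\otimes\gamma$. By Fubini's theorem,
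$$(\gamma\otimes\gamma)(\mathcal E)=\iint\frac1\pi\int_0^\pi\mathbf 1_{\mathcal E}(g_\theta,g'_\theta)\,d\theta\,\gamma(dg)\,\gamma(dg')=0.$$
For almost every $g$, the section $\{g':(g,g')\in\mathcal E\}$ is therefore null. Fix such a $g$ and any $v\in N(f_g)$. Then $v\in A(f_{g'})$ for almost every $g'$, and Lemma 3 implies that $v\in A(F)$. ■

We next show that one test function carries all the information about the conditional law that $\Pi_TX$ omits.

**Lemma 5** *For $\gamma$-almost every $g$, the variable $F(X)$ is a function of $(\Pi_TX,f_g(X))$.*

**Proof** We may assume that $N(F)\ne\{0\}$, since otherwise $\Pi_TX=X$. Let $\nu$ be the standard Gaussian measure on $N(F)$, and let $W\sim\nu$ be independent of $X$. Consider the Borel set
$$E=\big\{x:\ \nu\{w:F(\Pi_Tx+w)=F(x)\}=0\big\}.$$
For $h\neq0$, the law of $x-\Pi_Tx+hW$ is equivalent to $\nu$. Hence $F(x+hW)\ne F(x)$ almost surely for every $x\in E$, and
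$$P(X\in E)\le\int P\big(\Delta_{hw}F(X)\ne0\big)\,\nu(dw).$$
The right-hand side tends to zero as $h\to0$, by the definition of $N(F)$ and dominated convergence. Thus $P(X\in E)=0$.

By Eq. (5) and Fubini's theorem, almost every $g$ has the following property: for $P_X\otimes\nu$-almost every $(x,w)$,

$$f_g(\Pi_Tx+w)=f_g(x)\quad\Longleftrightarrow\quad F(\Pi_Tx+w)=F(x). \tag{13}$$

For such a $g$, define a Borel map $R:T\times\mathbb R\to\mathcal H$ by
$$R(t,s)=\frac{\int F(t+w)\,\mathbf 1\{f_g(t+w)=s\}\,\nu(dw)}{\nu\{w:f_g(t+w)=s\}},$$
with $R=0$ where the denominator vanishes. Evaluate it at $(t,s)=(\Pi_Tx,f_g(x))$. For $P_X$-almost every $x$, the denominator is positive by Eq. (13) and $x\notin E$. By Eq. (13) again, almost all the values being averaged equal $F(x)$. Hence $F(X)=R(\Pi_TX,f_g(X))$ almost surely. ■

We can now prove the main theorem.

**Theorem 6** *Let $X$ have a Lebesgue density on $\mathbb R^m$, and let $P_{Y|X}$ be arbitrary. Define $T$ and $a$ by Eq. (7), and let $g_1,\dots,g_q$ be independent with law $\gamma$, where $q\ge1$.*

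*(i) Every effective subspace $S$ contains $T$. In particular, $a\le\dim S$.*

*(ii) If $q\ge a$, then with probability one, simultaneously for all subspaces $S\subset\mathbb R^m$,*
$$\sum_{j=1}^q\langle g_j,\Sigma_{YY|\Pi_SX}\,g_j\rangle=\sum_{j=1}^q\langle g_j,\Sigma_{YY|X}\,g_j\rangle\quad\Longleftrightarrow\quad Y\perp\!\!\!\perp X\mid\Pi_SX.$$

*(iii) Whatever the value of $a$, with probability one this equivalence holds for all $S$ with $\dim S<q$.*

**Proof** If $S$ is effective, Lemmas 1 and 2 give $S^\perp\subset N(F)$, which proves (i). In (ii) and (iii), the implication from right to left follows from Lemma 1.

Set $W_0=V$ and $W_j=W_{j-1}\cap N(f_{g_j})$. The events $\{\dim W_j\ge i\}$ are analytic by Lemma 3. Fix $g_1,\dots,g_{j-1}$, and suppose that $W_{j-1}$ contains a vector $v\ne0$. Since $v\in T$, we have $v\notin N(F)$, so Lemma 3 gives $v\notin W_j$ for almost every $g_j$. Fubini's theorem and induction yield

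$$\dim W_q\le\max(a-q,0)\qquad\text{almost surely.} \tag{14}$$

Every $N(f_g)$ is a subspace containing $N(F)=T^\perp$. By Lemma 4, $T\cap N(f_{g_1})\subset V$ almost surely. Therefore

$$\bigcap_{j\le q}N(f_{g_j})=T^\perp\oplus W_q\qquad\text{almost surely.} \tag{15}$$

Fix a tuple for which Eqs. (14) and (15) hold and $g_1$ satisfies the conclusion of Lemma 5. None of these conditions refers to $S$. Let $S$ be any subspace that satisfies the equality in (ii). The numbers $D_{g_j}(S)$ are nonnegative, so they all vanish. Each $f_{g_j}(X)$ is then a function of $\Pi_SX$, and Lemma 2 gives

$$S^\perp\subset T^\perp\oplus W_q. \tag{16}$$

If $q\ge a$, then $W_q=\{0\}$ and $T\subset S$. Both $\Pi_TX$ and $f_{g_1}(X)$ are thus functions of $\Pi_SX$. By Lemma 5 the same is true of $F(X)$, and $S$ is effective by Lemma 1. This proves (ii), and also (iii) when $q\ge a$.

If $q<a$, Eqs. (14) and (16) give $\dim S\ge\dim T-(a-q)\ge q$. No subspace of dimension less than $q$ satisfies the equality, which completes the proof of (iii). ■

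Gaussianity was needed only for Lemma 4. Starting the induction from $W_0=T$ shows that $\max(1,\dim T)$ functions suffice under any sampling law that satisfies Eq. (5). For the Gaussian kernel on $\mathbb R^\ell$, one may therefore use $r$ sections $k(\cdot,y_j)$ at independent points $y_j$ drawn from a density. Indeed, a nonzero element of $\mathcal H$ is then real analytic and vanishes only on a Lebesgue null set, as exploited by Chwialkowski et al. (2015).

**Corollary 7** *Let $X$ have a density. Suppose that $P_{Y|X}(\cdot\mid x)\in\mathcal P$ for $P_X$-almost every $x$, where $\mathcal P$ is a family of laws in which $2P_1=P_0+P_2$ implies $P_0=P_2$. Then $a=0$, and $\gamma$-almost every single function is exhaustive.*

**Proof** Let $v\in A(F)\cap T$. By Eq. (11), with probability tending to one as $h\to0$, the conditional laws $P_0,P_1,P_2$ at $X$, $X+hv$ and $X+2hv$ belong to $\mathcal P$, and $\Delta_{hv}^2F(X)=0$. Since $\mathcal H$ is probability-determining, on this event $2P_1=P_0+P_2$, and so $P_0=P_1=P_2$. Thus $v\in N(F)\cap T=\{0\}$. Now apply Theorem 6. ■

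### A.3 Stability and optimality

**Proposition 8** *Suppose that $p$ vanishes outside an open convex set $\Omega$ and is bounded away from zero on compact subsets of $\Omega$. Then there is a smallest effective subspace $S_0$, and every exhaustive tuple of bounded measurable functions satisfies Eq. (10) for some $c>0$. If such a tuple of length $q$ exists, then $\gamma^{\otimes q}$-almost every tuple is exhaustive.*

**Proof** Let $G=(g_1,\dots,g_q)$ be any tuple of bounded measurable functions, and put $f=(f_{g_1},\dots,f_{g_q})$. Define a subspace $S_G$ by
$$S_G^\perp=\Big\{v:\int f\,\partial_v\varphi\,dx=0\text{ for all }\varphi\in C_c^\infty(\Omega)\Big\}.$$
The distributional derivatives of $f$ along $S_G^\perp$ vanish, and the sections of $\Omega$ parallel to $S_G^\perp$ are convex. By mollification, $f(X)$ is a function of $\Pi_{S_G}X$.

Since $\mathbb R^m$ is finite-dimensional, there are $\varphi_1,\dots,\varphi_n\in C_c^\infty(\Omega)$ such that the linear map $\Lambda_Gv=(\int f\,\partial_v\varphi_i\,dx)_{i\le n}$ has kernel $S_G^\perp$. Thus $|\Lambda_Gv|\ge c_1|\Pi_{S_G}v|$ for some $c_1>0$.

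Given $S$, write $E[f(X)\mid\Pi_SX]=b(\Pi_SX)$ with $b$ bounded. For a unit vector $v\in S^\perp$, we have $\int b(\Pi_Sx)\,\partial_v\varphi_i(x)\,dx=0$. Subtracting these integrals and applying the Cauchy–Schwarz inequality gives
$$|\Lambda_Gv|^2\le\Big(\sum_i\int_\Omega\frac{|\nabla\varphi_i|^2}{p}\,dx\Big)\sum_jD_{g_j}(S).$$
This proves Eq. (10) with $S_G$ in place of $S_0$. In particular, all the $D_{g_j}(S)$ vanish exactly when $S\supset S_G$. An exhaustive tuple exists by Theorem 6, so there is a smallest effective subspace $S_0$. For every $G$ we have $S_G\subset S_0$, with equality exactly when $G$ is exhaustive.

For the last assertion we may assume that $S_0\neq\{0\}$. Fix an exhaustive $G$, and use its functions $\varphi_i$ to define $\Lambda_{G'}$ for every $q$-tuple $G'$. The Gram determinant of $\Lambda_{G'}|_{S_0}$ is a polynomial in finitely many linear functionals of $G'$, and it is nonzero at $G$. These functionals are continuous on $L^2(P_Y)^q$ and vanish on constants.

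Because $\mathcal H$ is probability-determining, $\mathcal H+\mathbb R$ is dense in $L^2(P_Y)$ (Fukumizu et al., 2009, Proposition 5). The polynomial is therefore nonzero somewhere on $\mathcal H^q$. Under $\gamma^{\otimes q}$, the functionals have a nondegenerate Gaussian law on their joint range, so the polynomial is nonzero almost surely. In that case $S_0\cap S_{G'}^\perp=\{0\}$, and hence $S_{G'}=S_0$. ■

**Proposition 9** *Let $1\le a\le r<m$. There is a model with $X$ uniform on $(0,1)^m$, a central subspace of dimension $r$, and $\dim V=a$, which has the following property. For any functions $g_1,\dots,g_q$ with $q<a$, some non-effective subspace $S$ of dimension $r$ satisfies $D_{g_j}(S)=0$ for all $j$.*

**Proof** Let $Y\in\{0,\dots,r\}$, with
$$P(Y=i\mid X)=X_i/r\quad(1\le i\le a),\qquad P(Y=i\mid X)=X_i^2/r\quad(a<i\le r),$$
and the remaining mass at $0$. The vectors $k(\cdot,i)-k(\cdot,0)$, $1\le i\le r$, are linearly independent because $\mathcal H$ is probability-determining. Differentiating $F$ gives $T=\operatorname{span}(e_1,\dots,e_r)$ and $V=\operatorname{span}(e_1,\dots,e_a)$. The subspace $T$ is effective, so it is central by Theorem 6(i).

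Each $f_{g_j}$ depends only on $x_{a+1},\dots,x_r$ and one linear form in $x_1,\dots,x_a$. All the $D_{g_j}$ therefore vanish at a subspace of dimension at most $r-a+q<r$. Since $r<m$, this subspace is contained in an $r$-dimensional subspace $S\ne T$, which is not effective. ■

### A.4 Explanatory variables without a density

The covering argument in the next proof is that of Barański et al. (2020, Theorem 3.1), with Gaussian functionals on $\mathcal H$ in place of random linear maps on a Euclidean space.

**Theorem 10** *Let $X$ have any distribution. Suppose that $F(X)$ lies almost surely in a Borel set $M\subset\mathcal H$ of zero $q$-dimensional Hausdorff measure. Then for $\gamma^{\otimes q}$-almost every tuple, simultaneously for all Borel functions $Z$ of $X$,*
$$D_{g_1}(Z)=\dots=D_{g_q}(Z)=0\quad\Longleftrightarrow\quad Y\perp\!\!\!\perp X\mid Z.$$
*The hypothesis holds if $F(X)=\Phi(B^TX)$, where $\Phi:\mathbb R^r\to\mathcal H$ is $\alpha$-Hölder and $q>r/\alpha$.*

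**Proof** Write $Gw=(\langle g_j,w\rangle)_{j\le q}$. Fix $w_0\in M$ and $\eta,L,\varepsilon>0$. Cover the set
$$M_\eta=\{w\in M:\langle w-w_0,\Gamma(w-w_0)\rangle\ge\eta^2\}$$
by balls with centers $w_i\in M_\eta$ and radii $\delta_i$, where $\sum_i\delta_i^q<\varepsilon$.

Suppose that $\max_j\|g_j\|\le L$ and that $Gw=Gw_0$ for some $w$ in the $i$th ball. Then $|\langle g_j,w_i-w_0\rangle|\le L\delta_i$ for all $j$. These are independent normal variables of variance at least $\eta^2$, so this has probability at most $(L\delta_i/\eta)^q$. Sum over $i$ and let $\varepsilon\to0$. Then let $L\to\infty$ and $\eta\to0$ along sequences. Since $\Gamma$ is injective, almost surely no $w\in M\setminus\{w_0\}$ satisfies $Gw=Gw_0$.

The set of pairs $(G,w_0)$ for which such a $w$ exists is analytic. By Fubini's theorem, almost every $G$ is injective on a Borel set that contains $F(X)$ almost surely. The inverse is Borel, so $F(X)$ is a function of $GF(X)=(f_{g_j}(X))_{j\le q}$. Lemma 1 gives the equivalence.

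Finally, $\Phi(\mathbb R^r)$ is $\sigma$-compact and has Hausdorff dimension at most $r/\alpha$. ■

For the converse, we need a Hölder map whose increments fill a cube while each increment is constant on a set of positive measure.

**Lemma 11** *Let $r,q\ge1$. There are compact sets $K,Q\subset K'\subset[0,1]^r$ and a map $\psi:K'\to\mathbb R^q$ such that $K$ has positive Lebesgue measure, $K+Q\subset K'$, $\psi(Q)=[0,1]^q$, and*

$$\psi(u+t)=\psi(u)+\psi(t)\qquad(u\in K,\ t\in Q). \tag{17}$$

*The map $\psi$ is Hölder continuous with every exponent $\alpha\in(0,r/q)$.*

**Proof** In this proof coordinates are indexed from zero. For $i\ge0$, put $M_i=2^{i+1}$, $L_i=(i+2)^2M_i$, and
$$\beta_i=\prod_{\substack{0\le j\le i\\ j\equiv i\ (\mathrm{mod}\ r)}}L_j^{-1},\qquad\kappa_i=\prod_{\substack{0\le j\le i\\ j\equiv i\ (\mathrm{mod}\ q)}}M_j^{-1}.$$
Points of $[0,1]^r$ have mixed-radix expansions $u=\sum_id_i\beta_ie_{i\bmod r}$ with integer digits $0\le d_i<L_i$. Under Lebesgue measure the digits are independent and uniform. Define compact sets by imposing, for all $i$,
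$$K':\ d_i\le L_i-2,\qquad K:\ d_i\le L_i-M_i-1,\qquad Q:\ d_i\le M_i-1.$$
The measure of $K$ is $\prod_{i\ge0}(1-(i+2)^{-2})=1/2$. Adding a point of $Q$ to a point of $K$ produces no carries and gives a point of $K'$.

Suppose that two digit sequences allowed in $K'$, representing $u$ and $u'$, first differ at index $i$. With sums taken over $j>i$, $j\equiv i\pmod r$, telescoping gives $\sum_j(L_j-1)\beta_j=\beta_i$. Hence

$$|u-u'|\ge\beta_i-\sum_j(L_j-2)\beta_j\ge\beta_{i+r}. \tag{18}$$

In particular, these expansions are unique, and we may define $\psi(u)=\sum_id_i\kappa_ie_{i\bmod q}$. As $i\to\infty$,
$$\log_2\beta_i^{-1}=\frac{i^2}{2r}+O(i\log i),\qquad\log_2\kappa_i^{-1}=\frac{i^2}{2q}+O(i).$$
The series for $\psi$ therefore converges, and for $u,u'$ as above,
$$|\psi(u)-\psi(u')|\le\sum_{j\ge i}L_j\kappa_j\le2^{-i^2/(2q)+O(i)}.$$
Comparison with Eq. (18) proves the Hölder property for $\alpha<r/q$. Eq. (17) holds because there are no carries. On $Q$, the series for $\psi$ runs through all mixed-radix expansions with bases $M_i$, so $\psi(Q)=[0,1]^q$. ■

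**Theorem 12** *(i) Let $r,q\ge1$ and $\alpha\in(0,1]$ satisfy $q<r/\alpha$. There is a model with $X=(U,J)$, where $U$ has a density on $\mathbb R^r$ and $J\in\{0,1\}$, in which $Y$ takes finitely many values and its conditional probabilities are $\alpha$-Hölder functions of $U$ alone, with the following property. For any functions $g_1,\dots,g_q$, some non-effective subspace $S\subset\mathbb R^{r+1}$ of dimension $r$ satisfies $D_{g_l}(S)=0$ for all $l$.*

*(ii) For $r=1$, there is a model with $X$ of the same form, $Y$ integer-valued, and a conditional law that is a function of $U$ continuous in total variation, in which this property holds for every finite family in $L^2(P_Y)$.*

**Proof** (i) Take $K,K',Q,\psi$ from Lemma 11. For $1\le j\le q+1$, let $\iota_j:\mathbb R^q\to\mathbb R^{q+1}$ insert a zero in position $j$. Let $c_j\in\mathbb R^{q+1}$ have entry $1/2$ in position $j$ and $-1/2$ elsewhere. Then

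$$c_j+\iota_j\psi(Q)=\{z:z_j=1/2,\ |z_i|\le1/2\text{ for all }i\}. \tag{19}$$

Every line through the origin of $\mathbb R^{q+1}$ meets one of these $q+1$ faces.

Let $e$ be the first coordinate vector of $\mathbb R^r$. Let the law of $X$ be the equal mixture of the uniform distributions on the blocks
$$(K+4^je)\times\{0\},\qquad(K'+2\cdot4^je)\times\{1\},\qquad1\le j\le q+1.$$
Define
$$\Psi(u+4^je)=\iota_j\psi(u)\quad(u\in K),\qquad\Psi(u+2\cdot4^je)=c_j+\iota_j\psi(u)\quad(u\in K').$$
The pieces of the domain are at positive distance from one another, so $\Psi$ is $\alpha$-Hölder. Extend each coordinate to a bounded $\alpha$-Hölder function on $\mathbb R^r$ (McShane, 1934). For sufficiently small $\delta>0$, set
$$P(Y=i\mid X)=\frac1{q+2}+\delta\,\Psi_i(U)\qquad(1\le i\le q+1),$$
with the remaining mass at $0$.

Now let $g_1,\dots,g_q$ be given. Each $f_{g_l}(X)$ is a constant plus a linear form in $\Psi(U)\in\mathbb R^{q+1}$. These $q$ forms have a common null vector $z\ne0$. By Eq. (19), we can rescale it so that $z=c_j+\iota_j\psi(t)$ for some $j$ and some $t\in Q$. Put
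$$\tau=4^je+t,\qquad Z=U-J\tau,\qquad S=(\tau,1)^\perp.$$
Then $\dim S=r$, and $Z$ generates the same $\sigma$-field as $\Pi_SX$.

Two distinct points of the blocks with the same value of $Z$ must have the form $(u+4^le,0)$ and $(u'+2\cdot4^ie,1)$. Comparing first coordinates gives $|4^l+4^j-2\cdot4^i|\le2$. This integer is a multiple of $4$, so it is zero, which forces $i=l=j$. Thus $Z$ identifies exactly the pairs

$$(u+4^je,\,0),\qquad(u+t+2\cdot4^je,\,1),\qquad u\in K. \tag{20}$$

By Eq. (17), the values of $\Psi$ at the two points differ by $z$, so each $f_{g_l}$ takes the same value at both. Since $Z$ is a homeomorphism on each block, $f_{g_l}(X)$ is a Borel function of $Z$. Hence $D_{g_l}(S)=0$.

If $S$ were effective, the conditional laws at the two points in Eq. (20) would agree for Lebesgue-almost every $u\in K$. But their probabilities on $\{1,\dots,q+1\}$ differ by $\delta z\ne0$ for every $u\in K$, and $K$ has positive measure. So $S$ is not effective.

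(ii) Enumerate all pairs $(q,j)$ with $q\ge1$ and $1\le j\le q+1$ by $n=1,2,\dots$. For the $n$th pair, take the two corresponding blocks and their conditional laws from part (i), with $r=1$ and any $\alpha\in(0,1/q)$. Place them at offsets $4^n$ and $2\cdot4^n$, and give each mass $2^{-n-1}$.

The conditional law is continuous on the closed union of the $U$-projections of the blocks. It extends continuously to $\mathbb R$ by linear interpolation across the bounded gaps and by a constant on the unbounded one. Given $q$ functions, choose $j$ and $t$ as before and set $\tau=4^n+t$, where $n$ is the index of $(q,j)$. The same comparison of offsets shows that $Z$ identifies points only in the $n$th pair of blocks, and the rest of the argument is unchanged. ■

## References

K. Barański, Y. Gutman, and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 33:4940–4966, 2020.

H. J. Bierens. A consistent conditional moment test of functional form. *Econometrica*, 58:1443–1458, 1990.

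K. Chwialkowski, A. Ramdas, D. Sejdinovic, and A. Gretton. Fast two-sample testing with analytic representations of probability measures. In *Advances in Neural Information Processing Systems 28*, 2015.

R. D. Cook and B. Li. Dimension reduction for conditional mean in regression. *The Annals of Statistics*, 30:455–474, 2002.

L. Fertl and E. Bura. The ensemble conditional variance estimator for sufficient dimension reduction. *Electronic Journal of Statistics*, 16, 2022. arXiv:2102.13435.

K. Fukumizu, F. R. Bach, and M. I. Jordan. Dimensionality reduction for supervised learning with reproducing kernel Hilbert spaces. Technical Report 641, University of California, Berkeley, 2003.

K. Fukumizu, F. R. Bach, and M. I. Jordan. Kernel dimension reduction in regression. *The Annals of Statistics*, 37:1871–1905, 2009.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

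A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

M. Scetbon, L. Meunier, and Y. Romano. An asymptotic test for conditional independence using analytic kernel embeddings. In *International Conference on Machine Learning*, 2022.

Y. Tang and B. Li. Belted and ensembled neural network for linear and nonlinear sufficient dimension reduction. arXiv:2412.08961, 2024.

S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. *The Annals of Mathematical Statistics*, 39:209–214, 1968.

X. Yin and B. Li. Sufficient dimension reduction based on an ensemble of minimum average variance estimators. *The Annals of Statistics*, 39:3392–3416, 2011.
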